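\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\cT{{\cal T}}

\begin{document}

\begin{center}
{\bf{\Large{A short proof of the existence and continuity of\\[4pt] intrinsic entropies for log-concave distributions on $\mathbb R$}}}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\vspace*{.1in}
\end{center}

\begin{abstract}
Let $X$ be a real-valued random variable with a log-concave density. Jog and Anantharam proved that the intrinsic volumes of order $\lfloor n\theta\rfloor$ of its $n$-dimensional one-sided typical sets have an exponential growth rate $h_X(\theta)$, and that this rate is continuous on $[0,1]$. In this paper, we derive their theorem, with no additional assumptions, from two elementary lemmas. Super-additivity in the dimension and the order jointly shows that the rate exists and is concave. A one-dimensional integral estimate then gives continuity at both endpoints at once. The proof also bounds $h_X(\theta)-\theta h(X)$, where $h(X)$ is the differential entropy, by an explicit function of $\theta$ alone.
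\end{abstract}

\section{Introduction}

Typical sets allow one to pass between information theory and high-dimensional geometry. Their volumes grow at a rate given by the differential entropy \cite{CovTho}, and for a log-concave density they may be chosen to be convex. Volume is then one member of a family of geometric quantities, which are defined by the following classical result:

\begin{theorem}[Steiner's formula \cite{KlaRot, Sch}]\label{thm: steiner}
For every nonempty compact convex set $K\subseteq\mathbb R^n$, there are numbers $V_0(K),\dots,V_n(K)$, called the intrinsic volumes of $K$, such that
$$|K\oplus tB_n|=\sum_{k=0}^n V_{n-k}(K)\,\omega_k t^k,\quad\text{for all } t\ge 0.$$
Here $|\cdot|$ is Lebesgue measure, $\oplus$ is Minkowski addition, $B_n$ is the Euclidean unit ball, and $\omega_k:=\pi^{k/2}/\Gamma(k/2+1)$.
\end{theorem}

Jog \& Anantharam \cite{JogAna15, JogAna17} proposed the growth rates of these quantities as a generalization of entropy, and named them \emph{intrinsic entropies}. We use their definitions, with natural logarithms throughout:

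\begin{definition}[Log-concave distribution]\label{def: logconcave}
A real-valued random variable $X$ is log-concave if it has a density $p_X=e^{-\Phi}$, where $\Phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex and lower-semicontinuous. Its differential entropy is $h(X):=E\,\Phi(X)$.
\end{definition}

\begin{definition}[One-sided typical sets]\label{def: typical}
For such an $X$, and for $n\ge1$, $\epsilon>0$, and $0\le j\le n$, set
$$\cT^\epsilon_n:=\Big\{x^n\in\mathbb R^n ~\Big|~ \sum_{i=1}^n\Phi(x_i)\le n(h(X)+\epsilon)\Big\},\qquad \mu^\epsilon_n(j):=V_j(\cT^\epsilon_n).$$
\end{definition}

We check in Section \ref{section: typical} that $h(X)$ is finite and that $\cT^\epsilon_n$ is nonempty, compact, and convex. We know of two earlier approaches to the asymptotics of $\mu_n^\epsilon(\lfloor n\theta\rfloor)$:

\begin{enumerate}
\item
\textbf{Generating functions:} Jog \& Anantharam \cite{JogAna17} treat every log-concave $X$. They obtain large-deviations bounds for $\mu^\epsilon_n(\cdot)$ from the G\"artner-Ellis theorem, and use the Alexandrov-Fenchel inequality to pass to individual terms. Each endpoint needs its own argument: the formula of Betke \& Henk \cite{BetHen} for crosspolytopes at $\theta=0$, and a Loomis-Whitney type inequality of Campi \& Gronchi \cite{CamGro} at $\theta=1$.

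\item
\textbf{Curvature integrals:} Kabluchko et al.\ \cite{KabEtAl} compute the intrinsic volumes of $\ell_p$-balls from their principal curvatures and apply Laplace's method. Sadok \cite{Sad} extends this to Orlicz balls by inverting a Laplace transform in the radius. This approach gives a variational formula for the rate and uniform convergence, neither of which we pursue. In our notation, however, the theorem in \cite{Sad} requires $\Phi$ to be finite, $C^1$, and $C^2$ away from a unique minimizer. It therefore excludes densities with a corner or with support other than $\mathbb R$.
\end{enumerate}

Our goal is a short proof of the general result, \cite[Theorem 1.5]{JogAna17}. Let $H(\theta):=-\theta\log\theta-(1-\theta)\log(1-\theta)$, with $0\log0:=0$, and define
$$R(\theta):=H(\theta)-\theta\log\theta .$$
The function $R$ is continuous on $[0,1]$ and vanishes at both endpoints.

\begin{theorem}\label{thm: main}
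Let $X$ be a real-valued log-concave random variable. For every $\theta\in[0,1]$, both limits in
\begin{equation}\label{eq: limit}
h_X(\theta):=\lim_{\epsilon\to0_+}\lim_{n\to\infty}\frac1n\log\mu^\epsilon_n(\lfloor n\theta\rfloor)
\end{equation}
exist and are finite. The function $h_X$ is concave and continuous on $[0,1]$, and
\begin{equation}\label{eq: sandwich}
\theta h(X)\le h_X(\theta)\le\theta h(X)+R(\theta).
\end{equation}
In particular, $h_X(0)=0$ and $h_X(1)=h(X)$.
\end{theorem}

The upper bound in \eqref{eq: sandwich} is the only assertion not found in \cite{JogAna17}, and it is what lets us treat the two endpoints together. The following example from \cite{JogAna17} shows that $R$ is within a factor of $2$ of the best possible function:

\begin{example}\label{example: cube}
If $X$ is uniform on $[0,A]$, then $\cT^\epsilon_n=[0,A]^n$ and $\mu^\epsilon_n(j)=\binom nj A^j$. Hence $h_X(\theta)-\theta h(X)=H(\theta)\ge R(\theta)/2$.
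\end{example}

The proof uses no large-deviations theory, convex conjugates, or curvature computations, and the only inequality it takes from convex geometry is the monotonicity of intrinsic volumes. After some preliminaries in Section \ref{section: typical}, it proceeds in three parts. Part A (Section \ref{section: part a}) bounds $\mu^\epsilon_n$ from above in every dimension. Part B (Section \ref{section: part b}) shows that the inner limit in \eqref{eq: limit} exists and is concave. Part C (Section \ref{section: part c}) combines the two. Section \ref{section: discussion} records a consequence and a question.

\section{Typical sets and their intrinsic volumes}\label{section: typical}

We first list the classical facts that we use. Parts (b) and (c) follow in a few lines from Steiner's formula, as we recall in Appendix \ref{appendix: steiner}.

\begin{theorem}[Properties of intrinsic volumes \cite{KlaRot, Sch, Had}]\label{thm: props}
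Let $K\subseteq\mathbb R^n$ and $L\subseteq\mathbb R^m$ be nonempty compact convex sets.
\begin{enumerate}
\item[(a)] We have $V_0(K)=1$ and $V_n(K)=|K|$. Each $V_j$ is non-negative, translation invariant, monotonic under inclusion, and homogeneous of degree $j$.
\item[(b)] (Hadwiger's formula) If $d(x,K)$ is the Euclidean distance from $x$ to $K$, then
$$\sum_{j=0}^nV_j(K)=\int_{\mathbb R^n}e^{-\pi d(x,K)^2}dx.$$
\item[(c)] For $0\le i\le n$ and $0\le j\le m$, we have $V_{i+j}(K\times L)\ge V_i(K)V_j(L)$.
\end{enumerate}
\end{theorem}

Next, we normalize $X$. Each nonempty set $\{\Phi\le r\}$ is a closed interval of length at most $e^r$. It is thus compact, so $\Phi$ attains its minimum at some $x_0$. Replace $X$ by $M(X-x_0)$, where $M:=p_X(x_0)$. This adds $\log M$ to the entropy, and it translates each typical set and dilates it by $M$. By Theorem \ref{thm: props}(a), the limits in \eqref{eq: limit} and the term $\theta h(X)$ all shift by $\theta\log M$, so the claims of Theorem \ref{thm: main} are unaffected. For the rest of the proof we may therefore assume that $\Phi\ge0=\Phi(0)$. Together with convexity, this gives
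\begin{equation}\label{eq: normal}
p_X\le p_X(0)=1,\qquad\text{and}\qquad\Phi(sx)\le s\Phi(x)\quad\text{for } 0<s\le1.
\end{equation}

The entropy is finite, since $u\le e^{u/2}$ for $u\geq 0$ and hence
$$0\le h(X)=\int\Phi(x)e^{-\Phi(x)}dx\le\int e^{-\Phi(x)/2}dx\le\int e^{-\Phi(x/2)}dx=2.$$
The set $\cT^\epsilon_n$ is closed and convex, contains the origin, and lies in the compact cube $\{\Phi\le n(h(X)+\epsilon)\}^n$.

\section{Proof of the main theorem: Part A}\label{section: part a}

Our first lemma is the main estimate. We prove it by dominating the integrand in Hadwiger's formula by a product of functions of one variable.

\begin{lemma}\label{lemma: upper}
Assume the normalization \eqref{eq: normal}. For all $n\ge1$, $\epsilon>0$, $\lambda>0$, and $0<s\le1$,
\begin{equation}\label{eq: upper}
\sum_{j=0}^n(\lambda s)^j\mu^\epsilon_n(j)\le e^{sn(h(X)+\epsilon)}(1+\lambda)^n.
\end{equation}
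\end{lemma}

\begin{proof}
Let $\gamma(u):=e^{-\pi u^2}$, which is a probability density, and define
$$F(u):=\sup_{v\in\mathbb R}\;p_X(v)\,\gamma(u-\lambda v).$$
As a supremum of continuous functions, $F$ is measurable. Both $p_X$ and $\gamma$ are at most $1$, so $F\le1$, and for $0<t<1$,
$$\{F>t\}\subseteq\{\gamma>t\}\oplus\lambda\{p_X>t\}.$$
The two sets on the right are intervals, so their lengths add. Integrating over $t\in(0,1)$ yields
\begin{equation}\label{eq: F}
\int F\le\int\gamma+\lambda\int p_X=1+\lambda.
\end{equation}
If $y^n\in\cT^\epsilon_n$, then $\prod_i p_X(sy_i)\ge e^{-sn(h(X)+\epsilon)}$ by \eqref{eq: normal}. Thus, for every $x^n\in\mathbb R^n$,
$$e^{-\pi\|x^n-\lambda sy^n\|^2}\le e^{sn(h(X)+\epsilon)}\prod_{i=1}^np_X(sy_i)\,\gamma(x_i-\lambda sy_i)\le e^{sn(h(X)+\epsilon)}\prod_{i=1}^nF(x_i).$$
The maximum of the left side over $y^n\in\cT^\epsilon_n$ is $e^{-\pi d(x^n,\lambda s\cT^\epsilon_n)^2}$. By Theorem \ref{thm: props}(a) and (b), its integral over $x^n$ is the left side of \eqref{eq: upper}. Applying \eqref{eq: F} in each coordinate completes the proof.
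\end{proof}

\begin{remark}
The sum of the intrinsic volumes is known as the Wills functional. Lotz et al.\ \cite{LotEtAl} used Hadwiger's formula to prove concentration of intrinsic volumes, and Alonso-Guti\'errez et al.\ \cite{AloEtAl} studied its integrand as a sup-convolution with a Gaussian, which is the form of $F$. The level-set argument for \eqref{eq: F} adapts the usual proof of the one-dimensional Pr\'ekopa-Leindler inequality \cite{Gar}. Dilation about the mode appears, for a different purpose, in \cite[Appendix C]{JogAna17}.
\end{remark}

\section{Proof of the main theorem: Part B}\label{section: part b}

As observed in \cite{JogAna17}, adding the defining inequalities of two typical sets gives
\begin{equation}\label{eq: product}
\cT^\epsilon_m\times\cT^\epsilon_n\subseteq\cT^\epsilon_{m+n}.
\end{equation}
That paper applies Fekete's lemma to the generating functions of the sequences $\mu^\epsilon_n(\cdot)$. We apply Fekete's argument to the individual terms, which makes it unnecessary to recover them from a generating function afterwards. The argument in several variables is standard; see, for instance, \cite[Theorem 6.2]{KurEtAl}. We give it in full, in a form that includes the endpoints.

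\begin{lemma}\label{lemma: limit}
Fix $\epsilon>0$. The limit
$$g^\epsilon(\theta):=\lim_{n\to\infty}\frac1n\log\mu^\epsilon_n(\lfloor n\theta\rfloor)$$
exists and is finite for every $\theta\in[0,1]$, and $g^\epsilon$ is concave on $[0,1]$.
\end{lemma}

\begin{proof}
Since $\Phi(X)$ has mean $h(X)$, the interval $\cT^\epsilon_1$ has positive probability, and hence positive length $\ell$. For non-negative integers $j$ and $k$, put
$$b(j,k):=\ell^{-j}\mu^\epsilon_{j+k}(j),\qquad\text{with } b(0,0):=1.$$
By \eqref{eq: product} and Theorem \ref{thm: props}(a) and (c), we have $b(z+z')\ge b(z)b(z')$ for all $z,z'\in\mathbb Z_+^2$. Also $b(1,0)=b(0,1)=1$. Thus $a:=\log b$ is super-additive and non-negative, and is therefore non-decreasing in each coordinate. Let $z_n(\theta):=(\lfloor n\theta\rfloor,\,n-\lfloor n\theta\rfloor)$. As
$$\log\mu^\epsilon_n(\lfloor n\theta\rfloor)=a(z_n(\theta))+\lfloor n\theta\rfloor\log\ell,$$
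it suffices to prove the claims for $a(z_n(\theta))/n$. This sequence is bounded, by Lemma \ref{lemma: upper} with $s=\lambda=1$.

Let $\theta=t\alpha+(1-t)\beta$, where $\alpha,\beta\in[0,1]$ and $0<t<1$. Set $c:=1/(1-\theta)$ if $\theta<1$, and $c:=0$ if $\theta=1$. For every $m\ge1$, we have the coordinatewise inequality
$$t\,z_m(\alpha)+(1-t)\,z_m(\beta)\le(m+c)\,(\theta,\,1-\theta).$$
Indeed, the left side is at most $(m\theta,\,m(1-\theta)+1)$, and it equals $(m,0)$ when $\theta=1$. Now let
$$q:=\left\lfloor\frac{tn}{m+c}\right\rfloor,\qquad r:=\left\lfloor\frac{(1-t)n}{m+c}\right\rfloor.$$
The vector $q\,z_m(\alpha)+r\,z_m(\beta)$ is at most $(n\theta,\,n(1-\theta))$ and has integer entries, so it is at most $z_n(\theta)$. Consequently, $a(z_n(\theta))\ge q\,a(z_m(\alpha))+r\,a(z_m(\beta))$, which gives
\begin{equation}\label{eq: fekete}
\liminf_{n\to\infty}\frac{a(z_n(\theta))}{n}\ge\frac{t\,a(z_m(\alpha))+(1-t)\,a(z_m(\beta))}{m+c}.
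\end{equation}
Choosing $\alpha=\beta=\theta$ and taking the $\limsup$ over $m$ shows that the limit exists for each $\theta$. Letting $m\to\infty$ in \eqref{eq: fekete} for general $\alpha$ and $\beta$ then shows that it is concave.
\end{proof}

\section{Proof of the main theorem: Part C}\label{section: part c}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Since $V_0=1$, we have $g^\epsilon(0)=0$. At $\theta=1$, we use the usual volume estimate for typical sets \cite{CovTho}. The product density is at least $e^{-n(h(X)+\epsilon)}$ on $\cT^\epsilon_n$. By the weak law of large numbers, the subset of $\cT^\epsilon_n$ on which it is also at most $e^{-n(h(X)-\epsilon)}$ has probability tending to $1$. Hence $(1-o(1))e^{n(h(X)-\epsilon)}\le|\cT^\epsilon_n|\le e^{n(h(X)+\epsilon)}$, and so $|g^\epsilon(1)-h(X)|\le\epsilon$.

We claim that for all $\theta\in[0,1]$,
\begin{equation}\label{eq: sandwich eps}
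\theta(h(X)-\epsilon)\le g^\epsilon(\theta)\le\theta(h(X)+\epsilon)+R(\theta).
\end{equation}
We have just checked both bounds at the endpoints, and the lower bound extends to $(0,1)$ by concavity. For the upper bound on $(0,1)$, keep only the term $j=\lfloor n\theta\rfloor$ in Lemma \ref{lemma: upper} and let $n\to\infty$:
$$g^\epsilon(\theta)\le s(h(X)+\epsilon)+\log(1+\lambda)-\theta\log(\lambda s)\stackrel{(a)}{=}\theta(h(X)+\epsilon)+R(\theta),$$
where in $(a)$ we choose $s=\theta$ and $\lambda=\theta/(1-\theta)$.

As $\epsilon$ decreases, the sets $\cT^\epsilon_n$ shrink, so $g^\epsilon(\theta)$ does not increase. By \eqref{eq: sandwich eps}, it converges as $\epsilon\to0_+$ to a finite limit $h_X(\theta)$ satisfying \eqref{eq: sandwich}. A pointwise limit of concave functions is concave, so $h_X$ is concave, and hence continuous on $(0,1)$. The two bounds in \eqref{eq: sandwich} are continuous and agree at $0$ and at $1$, so $h_X$ is continuous at these points as well.
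\end{proof}

\section{Conclusion}\label{section: discussion}

We have derived the existence and continuity of intrinsic entropies from the inclusion \eqref{eq: product} and the estimate \eqref{eq: upper}. Because $R$ does not depend on the distribution, inequality \eqref{eq: sandwich} also transfers results about entropy to intrinsic entropy, with a controlled loss. For example, let $X$ and $Y$ be independent real-valued log-concave random variables, so that $X+Y$ is log-concave. Combining \eqref{eq: sandwich} with the entropy power inequality $e^{2h(X)}+e^{2h(Y)}\le e^{2h(X+Y)}$ \cite{CovTho} gives
$$e^{2h_X(\theta)/\theta}+e^{2h_Y(\theta)/\theta}\le e^{2R(\theta)/\theta}\,e^{2h_{X+Y}(\theta)/\theta},\quad\text{for } 0<\theta\le1.$$
Jog \& Anantharam \cite{JogAna17} conjecture that this holds without the factor $e^{2R(\theta)/\theta}$. The factor tends to $1$ as $\theta\to1$, but our argument does not remove it.

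It would also be interesting to determine the supremum of $h_X(\theta)-\theta h(X)$ over all real-valued log-concave $X$. Theorem \ref{thm: main} and Example \ref{example: cube} place it between $H(\theta)$ and $R(\theta)$.

\begin{thebibliography}{99}

\bibitem{AloEtAl}
D.~Alonso-Guti\'errez, M.~A. Hern\'andez Cifre, and J.~Yepes Nicol\'as.
Further inequalities for the (generalized) Wills functional.
arXiv:1912.07993, 2019.

\bibitem{BetHen}
U.~Betke and M.~Henk.
Intrinsic volumes and lattice points of crosspolytopes.
\emph{Monatshefte f\"ur Mathematik}, 115:27--33, 1993.

\bibitem{CamGro}
S.~Campi and P.~Gronchi.
Estimates of Loomis-Whitney type for intrinsic volumes.
\emph{Advances in Applied Mathematics}, 47:545--561, 2011.

\bibitem{CovTho}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, 1991.

\bibitem{Gar}
R.~J. Gardner.
The Brunn-Minkowski inequality.
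\emph{Bulletin of the American Mathematical Society}, 39:355--405, 2002.

\bibitem{Had}
H.~Hadwiger.
Das Wills'sche Funktional.
\emph{Monatshefte f\"ur Mathematik}, 79:213--221, 1975.

\bibitem{JogAna15}
V.~Jog and V.~Anantharam.
On the geometry of convex typical sets.
In \emph{Proceedings of the IEEE International Symposium on Information Theory}, 2015.

\bibitem{JogAna17}
V.~Jog and V.~Anantharam.
Intrinsic entropies of log-concave distributions.
arXiv:1702.01203, 2017.

\bibitem{KabEtAl}
Z.~Kabluchko, A.~Marynych, and J.~Prochno.
Intrinsic volumes of $\ell_p$-balls and a continuum of Maxwell--Poincar\'e--Borel laws for their curvature measures.
arXiv:2605.11995, 2026.

\bibitem{KlaRot}
D.~A. Klain and G.-C. Rota.
\emph{Introduction to Geometric Probability}. Cambridge University Press, 1997.

\bibitem{KurEtAl}
A.~K\"uronya, C.~Maclean, and T.~Szemberg.
Functions on Okounkov bodies coming from geometric valuations (with an appendix by S.~Boucksom).
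arXiv:1210.3523, 2012.

\bibitem{LotEtAl}
M.~Lotz, M.~B. McCoy, I.~Nourdin, G.~Peccati, and J.~A. Tropp.
Concentration of the intrinsic volumes of a convex body.
arXiv:1810.12412, 2018.

\bibitem{Sad}
M.~Sadok.
Exponential profiles for the intrinsic volumes of Orlicz balls.
arXiv:2610.16904, 2026.

\bibitem{Sch}
R.~Schneider.
\emph{Convex Bodies: The Brunn-Minkowski Theory}. Cambridge University Press, second edition, 2014.

\end{thebibliography}

\appendix

\section{Proofs for Section \ref{section: typical}}\label{appendix: steiner}

For the reader's convenience, we recall the classical proofs of Theorem \ref{thm: props}(b) and (c).

\begin{enumerate}
\item[(b)] Write $e^{-\pi r^2}=\int_r^\infty2\pi te^{-\pi t^2}dt$ with $r=d(x,K)$. Tonelli's theorem and Theorem \ref{thm: steiner} give
$$\int_{\mathbb R^n}e^{-\pi d(x,K)^2}dx=\int_0^\infty|K\oplus tB_n|\,2\pi te^{-\pi t^2}dt=\sum_{k=0}^nV_{n-k}(K),$$
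since $\int_0^\infty t^k\,2\pi te^{-\pi t^2}dt=\pi^{-k/2}\Gamma(k/2+1)=1/\omega_k$.

\item[(c)] The squared distance to a Cartesian product is the sum of the squared distances to its factors. Applying (b) to $\lambda K$, $\lambda L$, and $\lambda K\times\lambda L$, we obtain
$$\sum_k\lambda^kV_k(K\times L)=\Big(\sum_i\lambda^iV_i(K)\Big)\Big(\sum_j\lambda^jV_j(L)\Big),\quad\text{for all }\lambda>0.$$
Comparing coefficients expresses $V_{i+j}(K\times L)$ as a sum of non-negative terms, one of which is $V_i(K)V_j(L)$.
\end{enumerate}

\end{document}
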